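# Fisher information and the fit of Markov networks: Dimension-free bounds and their limits

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Fisher information matrix; graphical model; Hammersley–Clifford theorem; hyperfinite graph; logarithmic Sobolev inequality.

*MSC 2020:* Primary 62H22; secondary 62B10.

*Abstract:* Lindsay & Yao (2012) split the Fisher information matrix into terms that vanish exactly when an independence or conditional independence holds. We determine what small values of these terms imply about an entire graphical model when the density is strongly log-concave. For every decomposable graph they bound the Kullback–Leibler distance to the model, with a constant that depends on neither the graph nor the dimension. For sparse graphs and well-conditioned densities, a small lack of fit per coordinate guarantees a small distance per coordinate if and only if the graphs are hyperfinite. On every family of bounded-degree expanders, the lack of fit can be exponentially small while the total variation distance to the model tends to one.

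## 1. INTRODUCTION

Let $X$ be a random vector in $\mathbb R^d$ with density $f=e^{-V}$, score $U=-\nabla V(X)$ and information matrix $J=\mathrm E(UU^{\mathrm T})$. Building on Carlen (1991), Kagan & Landsman (1997) and Hui & Lindsay (2010), the paper of Lindsay & Yao (2012) developed an analysis of variance for $J$. Its independence and Markov decompositions (their Propositions 3.2 and 3.7) each isolate a non-negative term that is zero precisely when one independence statement is true. The purpose of this paper is to replace these equality conditions by inequalities for a whole graphical model, and to find the graphs for which this can be done in high dimension.

The motivation is that a lack of fit term is rarely exactly zero. Let $G$ be a graph on $[d]=\{1,\dots,d\}$. Write $N(i)$ for the neighbours of $i$, $N[i]=N(i)\cup\{i\}$, and $V_{ij}=\partial_i\partial_jV$. The diagnostics of Lindsay & Yao, summed over the graph, are

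$$
\Lambda_G(f)=\sum_{i=1}^d \mathrm E\operatorname{var}(U_i\mid X_{N[i]}),\qquad
H_G(f)=\sum_{i<j,\ j\notin N(i)}\mathrm E\,V_{ij}(X)^2 .
$$

The first comes from their Markov decomposition and the second from the observed information.

Let $\mathcal M(G)$ be the set of densities $\exp\{\sum_C\psi_C(x_C)\}$, where $C$ ranges over the cliques (complete subsets) of $G$ and the $\psi_C$ are arbitrary real measurable functions. The loss from adopting this model is

$$
D_G(f)=\inf_{g\in\mathcal M(G)}D(f\|g),
$$

where $D$ is the Kullback–Leibler divergence. We ask whether small diagnostics force a small loss.

A simple example shows that some condition on $f$ is needed. Let $X_i=a\xi+Z_i$ for $i=1,2$, with a random sign $\xi$ and independent standard normal errors, and let $G$ have no edge. Then $U_i=-X_i+a\mathrm E(\xi\mid X)$, so $\Lambda_G\le 8a^2\mathrm P(Z_1>a)\to0$ as $a\to\infty$. However, $D_G\to\log2$. We exclude such separated clusters by assuming $\nabla^2V\ge\alpha I$ for some $\alpha>0$.

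The closest earlier work we know uses assumptions of the same kind. Baptista et al. (2024) used a logarithmic Sobolev inequality to bound the conditional mutual information of one pair of variables by a multiple of $\mathrm EV_{ij}^2$. This is the case of a graph with one missing edge, and our treatment of a single separation follows their idea. Adding such bounds over the separators of a Markov chain counts the pair $(i,j)$ about $|i-j|$ times, which loses a factor of order $d$. Lacker, Mukherjee & Yeung (2024) treated the graph with no edges, and Sheng et al. (2025) treated stars. Both papers use the divergence in the opposite direction.

We prove three results, which to our knowledge are new.

1. **Decomposable graphs.** For every decomposable $G$, in every dimension,
$$D_G(f)\le \Lambda_G(f)/(2\alpha)\le H_G(f)/\alpha^2 .$$
These constants are within a factor of two of the best possible. For independence and for Markov chains of any order we obtain the optimal bound $H_G/(2\alpha^2)$ (Propositions 3.1 and 3.2).

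2. **Sparse graphs.** For graphs with $O(d)$ edges, the implication "$\Lambda_G=o(d)\Rightarrow D_G=o(d)$" holds for all well-conditioned densities if and only if the graphs are hyperfinite (Proposition 4.4). Lattices and planar graphs are hyperfinite.

3. **Expanders.** On any family of bounded-degree expanders there are smooth, well-conditioned densities with $H_G\le8e^{-d/8}$ and $D_G\ge cd$. Their total variation distance from $\mathcal M(G)$ tends to one (Proposition 4.5).

Section 2 sets up the decomposition. Sections 3 and 4 treat decomposable and sparse graphs, and Section 5 discusses what remains open. All results concern the population density.

## 2. SCORE ANOVA FOR A GRAPH

### 2.1. Introduction

Throughout, $\nabla V$ is locally Lipschitz, $J$ is finite, and $f$ is *$\alpha$-strongly log-concave*, meaning that $V-\alpha|x|^2/2$ is convex. For $\kappa\ge1$, let $\mathcal C(\kappa)$ be the class of densities, in any dimension, for which both $V-|x|^2/2$ and $\kappa|x|^2/2-V$ are convex. These are the *well-conditioned* densities. We write $f_A$ for the density of $X_A$.

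We use the following standard facts. Marginals and conditionals of $f$ are again $\alpha$-strongly log-concave (Brascamp & Lieb, 1976). They also inherit membership of $\mathcal C(\kappa)$, because an integral of log-convex functions is log-convex.

If $p$ is $\alpha$-strongly log-concave, $q$ is a density, and $\log q$ and $\varphi$ are locally Lipschitz, then

$$
D(q\|p)\le\frac1{2\alpha}\mathrm E_q|\nabla\log(q/p)|^2, \tag{1}
$$

$$
\operatorname{var}_p\varphi\le\frac1\alpha\mathrm E_p|\nabla\varphi|^2. \tag{2}
$$

If $\varphi$ is 1-Lipschitz, then $\mathrm P_p(\varphi>\mathrm E_p\varphi+t)\le e^{-\alpha t^2/2}$ for $t\ge0$. Talagrand's inequality gives a coupling of $q$ and $p$ with mean squared distance at most $2D(q\|p)/\alpha$. See Bakry, Gentil & Ledoux (2014, Chapters 4, 5 and 9).

For $f\in\mathcal C(\kappa)$ with mode $m$, the gradient $\nabla V$ is $\kappa$-Lipschitz. Inequality (2) and integration by parts give

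$$
\operatorname{cov}X\le I,\qquad J\le\kappa I,\qquad \mathrm E|X-m|^2\le \mathrm E\{(X-m)^{\mathrm T}\nabla V(X)\}=d. \tag{3}
$$

We also use Pinsker's inequality $\|q-p\|_1^2\le2D(q\|p)$ and, for any event $\mathcal A$, the bound

$$
D(q\|p)\ge q(\mathcal A)\log\{1/p(\mathcal A)\}-\log2. \tag{4}
$$

Finally, the Hammersley–Clifford theorem says that a positive continuous density lies in $\mathcal M(G)$ if and only if each non-adjacent pair is conditionally independent given the other variables (Lauritzen, 1996).

### 2.2. The Graph Decomposition

For $i\in A$, let $J_i(A)$ be the diagonal entry for variable $i$ in the information matrix of $X_A$. Since $\nabla f$ is integrable, $\partial_i\log f_A=\mathrm E(U_i\mid X_A)$ almost everywhere. Hence, for $i\in A\subset B$,

$$
J_i(B)-J_i(A)=\mathrm E\{\mathrm E(U_i\mid X_B)-\mathrm E(U_i\mid X_A)\}^2\ge0. \tag{5}
$$

This is the identity behind the Markov decomposition of Lindsay & Yao. Applied at every vertex, it gives

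$$
\operatorname{tr}J=\sum_iJ_i(N[i])+\Lambda_G(f).
$$

We write $\operatorname{MI}(A;B\mid S)$ for the conditional mutual information of $X_A$ and $X_B$ given $X_S$.

**Proposition 2.1.** *The following hold for every graph $G$.*

*(a) $\Lambda_G(f)=0$ if and only if $f\in\mathcal M(G)$.*

*(b) For $i\in A$, we have $J_i([d])-J_i(A)\le\alpha^{-1}\sum_{j\notin A}\mathrm EV_{ij}^2$. In particular, $\Lambda_G\le2H_G/\alpha$.*

*(c) For disjoint $A,B,S$,*

$$
\operatorname{MI}(A;B\mid S)\le\frac1{2\alpha}\sum_{i\in A}\{J_i(A\cup B\cup S)-J_i(A\cup S)\}. \tag{6}
$$

*(d) If $S$ separates $A$ from $B$ in $G$, then $\operatorname{MI}(A;B\mid S)\le\Lambda_G/(4\alpha)$.*

*Proof.* (a) By continuity and positivity, $\Lambda_G=0$ means that each $\partial_iV$ depends only on $x_{N[i]}$. This holds when $f\in\mathcal M(G)$. Conversely, it makes $V$ additively separable in $(x_i,x_j)$ for each non-adjacent pair, so the Hammersley–Clifford theorem applies.

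(b) Apply (2) to $\partial_iV$ under the conditional law given $X_A$.

(c) Apply (1) with $q=f(x_A\mid x_B,x_S)$ and $p=f(x_A\mid x_S)$. Then average over $(X_B,X_S)$ and use (5).

(d) Enlarge $A$ and $B$ to unions of components of $G-S$ that partition $[d]\setminus S$. This cannot decrease the mutual information. Now $N[i]\subset A\cup S$ for $i\in A$, so the sum in (6) is at most the contribution of $A$ to $\Lambda_G$. The same holds for $B$. Averaging the two bounds gives the result. ■

Part (d) shows that a small $\Lambda_G$ makes every conditional independence asserted by $G$ nearly true. The remaining question is whether one nearby density satisfies all of them exactly.

## 3. DECOMPOSABLE MODELS

### 3.1. The Junction Tree Decomposition

A graph is *decomposable* if it has no chordless cycle of length four or more. Its induced subgraphs $G[T]$ are then decomposable too. Its maximal cliques can be arranged in a *junction tree*, in which the cliques containing any given vertex form a subtree (Lauritzen, 1996). We allow adjacent cliques to be disjoint, so $G$ need not be connected.

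Inequality (6) uses the scores on only one side of a separation. We will choose the sides so that the increments (5) charged to each variable telescope.

**Proposition 3.1.** *If $G$ is decomposable, then*

$$
D_G(f)\le\frac{\Lambda_G(f)}{2\alpha}\le\frac{H_G(f)}{\alpha^2}.
$$

*Proof.* Call $(T,K)$ admissible if $K\subset T\subset[d]$, the set $K$ is a possibly empty clique, and $N[i]\subset T$ for every $i\in T\setminus K$. We claim that there is then a density $g_T\in\mathcal M(G[T])$ that has the same marginal as $f$ on each clique of $G[T]$ and satisfies

$$
2\alpha D(f_T\|g_T)\le\sum_{i\in T\setminus K}\{J_i(T)-J_i(N[i])\}. \tag{7}
$$

The proposition follows from the case $([d],\emptyset)$ and Proposition 2.1(b).

We argue by induction on $|T|$. If $T$ is a clique, take $g_T=f_T$. Otherwise choose a maximal clique $C\supset K$ of $G[T]$ and a neighbour $C'$ of $C$ in a junction tree. Put $S=C\cap C'$ and remove the edge $CC'$ from the tree. Let $T_1$ be the union of the cliques on the side of $C'$, and $T_2$ the union on the side of $C$.

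Then $T_1\cap T_2=S$. The sets $A=T_1\setminus S$ and $B=T_2\setminus S$ are non-empty, no edge joins them, and $A\cap C=\emptyset$.

A vertex of $A$ is not in $K$, so its neighbours lie in $T$ and hence in $T_1$. Likewise the neighbours of a vertex of $T_2\setminus C$ lie in $T_2$. Thus $(T_1,S)$ and $(T_2,C)$ are admissible, and the induction hypothesis applies to both.

Set $g_T=g_{T_1}g_{T_2}/f_S$. Both factors in the numerator have marginal $f_S$ on $S$. Therefore $g_T$ is a density in $\mathcal M(G[T])$ with the required clique marginals, and

$$
D(f_T\|g_T)=\operatorname{MI}(A;B\mid S)+D(f_{T_1}\|g_{T_1})+D(f_{T_2}\|g_{T_2}).
$$

By (6) and the induction hypothesis, $2\alpha$ times the right side is at most

$$
\sum_{i\in A}\{J_i(T)-J_i(T_1)\}+\sum_{i\in A}\{J_i(T_1)-J_i(N[i])\}+\sum_{i\in T_2\setminus C}\{J_i(T_2)-J_i(N[i])\}.
$$

The first two sums telescope, and $J_i(T_2)\le J_i(T)$ in the third. Since $A$ and $T_2\setminus C$ are disjoint subsets of $T\setminus K$, we obtain (7). ■

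**Remark 3.1.** *Apart from regularity, the first inequality uses only (1) for the conditional laws $f(x_A\mid x_S)$. It therefore extends to densities that are not log-concave, provided that these laws satisfy (1).*

### 3.2. Relationship to Markov Chains and Independent Components

Suppose that the neighbours of each $i$ that are larger than $i$ form an interval $\{i+1,\dots,m_i\}$, with $m_i=i$ if there are none. Up to relabelling, these are the interval graphs. They include independent blocks and Markov chains of any order.

**Proposition 3.2.** *For such a graph, $D_G(f)\le H_G(f)/(2\alpha^2)$.*

*Proof.* Put $S_k=\{i<k:m_i\ge k\}$ and $A_k=\{i<k:m_i<k\}$. Each $S_k\cup\{k\}$ is a clique, so $g=\prod_kf(x_k\mid x_{S_k})$ lies in $\mathcal M(G)$. The chain rule and (6) give

$$
\begin{aligned}
D(f\|g)=\sum_k\operatorname{MI}(A_k;\{k\}\mid S_k)
&\le\frac1{2\alpha}\sum_i\sum_{k>m_i}\{J_i([k])-J_i([k-1])\}\\
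&=\frac1{2\alpha}\sum_i\{J_i([d])-J_i([m_i])\}.
\end{aligned}
$$

Now apply Proposition 2.1(b). Each missing edge is counted once. ■

**Example 3.1.** *Let $\{i,j\}$ be a missing edge of any graph, and let $V=|x|^2/2+\rho x_ix_j+\text{constant}$ with $0<\rho<1$. Then $\alpha=1-\rho$, $H_G=\rho^2$ and $\Lambda_G=2\rho^2$. Every member of $\mathcal M(G)$ makes this pair conditionally independent, so $D_G\ge-\frac12\log(1-\rho^2)\ge\rho^2/2$. Letting $\rho\to0$ shows that Proposition 3.2 has the optimal constant, and that Proposition 3.1 loses at most a factor of two.*

For an orthogonal matrix $\Gamma$, apply Proposition 3.2 to $Z=\Gamma^{\mathrm T}X$ and the graph with no edges. This gives

$$
D\Big(f_Z\,\Big\|\,\prod_if_{Z_i}\Big)\le\frac1{2\alpha^2}\sum_{i<j}\mathrm E\{\Gamma^{\mathrm T}\nabla^2V(X)\Gamma\}_{ij}^2 .
$$

It is a sharp quantitative form of the independent component criterion in Proposition 3.6 of Lindsay & Yao (2012).

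## 4. SPARSE MODELS

We now consider a sequence of graphs $G_n$ with $d_n\to\infty$ vertices, and usually omit the index $n$.

**Definition 4.1.** *The sequence is* stable *if, for every $\kappa$ and every sequence of densities $f\in\mathcal C(\kappa)$ on $\mathbb R^d$, the condition $\Lambda_G(f)=o(d)$ implies $D_G(f)=o(d)$.*

**Definition 4.2.** *The sequence is* hyperfinite *if, for every $\delta>0$, there is a $k$ such that each graph can be broken into components of size at most $k$ by deleting at most $\delta d$ vertices.*

The second notion is taken from Elek (2007). Boxes in a lattice of fixed dimension are hyperfinite, and so are planar graphs (Lipton & Tarjan, 1980).

### 4.1. The Block Decomposition

We first treat blocks of bounded size.

**Proposition 4.1.** *Given $k$, $\kappa$ and $\eta>0$, there is a constant $C\ge1$ with the following property. For every graph $F$ on $m\le k$ vertices and every $p\in\mathcal C(\kappa)$ on $\mathbb R^m$, some $q\in\mathcal C(\kappa)\cap\mathcal M(F)$ satisfies*

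$$
\mathrm E_p|\nabla\log(p/q)|^2\le\eta+C\Lambda_F(p).
$$

*Proof.* Translate the mode of $p$ to zero. By (3), the standard normal $q$ makes the left side at most $\kappa^2k$. So if the claim fails, there are a fixed $F$ and densities $p_l=e^{-P_l}$ with $\Lambda_F(p_l)\to0$ for which the left side exceeds $\eta$ for every permitted $q$.

The gradients $\nabla P_l$ are $\kappa$-Lipschitz and vanish at zero. Along a subsequence they converge locally uniformly. Also $p_l(x)\le\kappa^{m/2}e^{-|x|^2/2}$. By dominated convergence, $p_l$ and its marginals converge pointwise to a density $q\in\mathcal C(\kappa)$ and its marginals, and $\mathrm E_{p_l}|\nabla\log(p_l/q)|^2\to0$.

Write $x=(y,z)$ with $y=x_{N[i]}$. The $i$th term of $\Lambda_F(p_l)$ equals

$$
\frac12\iiint\{\partial_iP_l(y,z)-\partial_iP_l(y,z')\}^2\,\frac{p_l(y,z)p_l(y,z')}{p_{l,N[i]}(y)}\,dz\,dz'\,dy .
$$

Fatou's lemma gives $\Lambda_F(q)=0$. Hence $q\in\mathcal M(F)$ by Proposition 2.1(a), a contradiction. ■

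**Proposition 4.2.** *Suppose that deleting a set $R$ leaves components of size at most $k$. Then, for $f\in\mathcal C(\kappa)$ and with $C$ as above,*

$$
D_G(f)\le19\kappa^4|R|+\eta d+C\Lambda_G(f).
$$

*Proof.* Put $T=[d]\setminus R$, fix $r\in\mathbb R^R$, and let $p=f(x_T\mid X_R=r)$. For each component $B$ of $G[T]$, apply Proposition 4.1 to $p_B$ to obtain $q_B$. Let $q=\prod_Bq_B$.

For $i\in B$, the difference $\partial_i\log p-\partial_i\log p_B$ is orthogonal to functions of $x_B$. By (5), its mean square plus the $i$th term of $\Lambda_{G[B]}(p_B)$ equals the $i$th term of $\Lambda_{G[T]}(p)$. Since $C\ge1$,

$$
a(r)^2:=\mathrm E_p|\nabla\log(p/q)|^2\le\eta d+C\Lambda_{G[T]}(p).
$$

The scores of $f(x_T\mid x_R)$ and $p$ differ by at most $\kappa|x_R-r|$. By (1) and Talagrand's inequality, we can couple $Y\sim p$ with $X$ so that $\|X_T-Y\|\le\kappa\|X_R-r\|$, where $\|\cdot\|$ denotes root mean square. The field $\nabla\log(p/q)$ is $2\kappa$-Lipschitz, so

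$$
\|U_T-\nabla\log q(X_T)\|\le\kappa\|X_R-r\|+2\kappa\|X_T-Y\|+a(r)\le3\kappa^2\|X_R-r\|+a(r).
$$

Let $g$ be the product of $q$ and the $N(\mathrm EX_R,I)$ density. It lies in $\mathcal M(G)$ and is 1-strongly log-concave. Integration by parts and (3) give $\mathrm E|U_R+X_R-\mathrm EX_R|^2\le\kappa|R|$. Thus (1) yields, for every $r$,

$$
D_G(f)\le\tfrac12\kappa|R|+9\kappa^4\mathrm E|X_R-r|^2+\eta d+C\Lambda_{G[T]}(p).
$$

Average over $r\sim f_R$. The average of $\mathrm E|X_R-r|^2$ is at most $2|R|$. The average of $\Lambda_{G[T]}(p)$ is $\sum_{i\in T}\mathrm E\operatorname{var}(U_i\mid X_{N[i]\cup R})\le\Lambda_G(f)$. ■

### 4.2. A Criterion for Lack of Fit

Our lower bounds use a potential $W$ that respects the graph and matches the score of $f$, but is much smaller in a region that $f$ rarely visits. A Markov density with nearly the right local conditionals cannot then keep its mass where $f$ does. This is the mechanism of metastability. Jayakumar et al. (2024) showed that metastable distributions of discrete models have nearly the correct single-site conditionals. Here the metastable distribution will itself be strongly log-concave.

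Assume that the degrees are at most $\Delta$, and that $f\in\mathcal C(\kappa)$ has mode zero. Let $W$ be a sum of functions on cliques such that $\nabla W$ is $\kappa$-Lipschitz, $\nabla W(0)=0$, and $W-x_i^2/2$ is convex in $x_i$ for each $i$. Suppose that

$$
\mathrm E|\nabla V(X)-\nabla W(X)|^2=o(d), \tag{8}
$$

$$
W(x+M\mathbf 1)\le W(x)-5d\quad\text{whenever }|x|\le2\sqrt d. \tag{9}
$$

Here $\mathbf 1$ is the vector of ones, and $\Delta$, $\kappa$ and $M>0$ do not depend on $n$.

Let $\pi_i(x_i\mid x_{N(i)})$ be the density in $x_i$ proportional to $e^{-W}$. For $g\in\mathcal M(G)$, let $g_i$ be its conditional density of $x_i$ given $x_{N(i)}$. Put

$$
\varphi_i(x_{N(i)})=\int|g_i-\pi_i|\,dx_i,\qquad \varepsilon(g)=\frac1d\sum_i\mathrm E_f\varphi_i .
$$

**Proposition 4.3.** *Under these conditions the following hold.*

*(a) If $g\in\mathcal M(G)$ and $\varepsilon(g)\to0$, there are events $\mathcal E$ with $f(\mathcal E)\to1$ and, eventually, $g(\mathcal E)\le e^{-d}$.*

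*(b) $\liminf D_G(f)/d>0$.*

*Proof.* (a) Let $f_i=f(x_i\mid x_{N(i)})$. Convexity of the divergence and (1) give

$$
\mathrm ED(f_i\|\pi_i)\le\mathrm ED\{f(\cdot\mid X_{[d]\setminus\{i\}})\,\|\,\pi_i\}\le\tfrac12\mathrm E(\partial_iV-\partial_iW)^2 .
$$

By (8) and Pinsker's inequality,

$$
\sum_i\mathrm E\|f_i-\pi_i\|_1=o(d). \tag{10}
$$

The event $\mathcal A_i=\{|g_i/\pi_i-1|>1/2\}$ depends only on $x_{N[i]}$. By Markov's inequality, $f(\mathcal A_i)\le2\mathrm E\varphi_i+\mathrm E\|f_i-\pi_i\|_1$. Hence $\sum_if(\mathcal A_i)=o(d)$.

Call $i$ *bad at $x$* if $x+z\in\mathcal A_i$ for some $z\in\{0,M\}^d$ supported on $N[i]$. There are at most $2^{\Delta+1}$ such $z$. For each, the divergence of the law of $X+z$ from $f$ is

$$
\mathrm E\{V(X+z)-V(X)\}\le\kappa M^2(\Delta+1)/2 .
$$

By (4), $\mathrm P(X+z\in\mathcal A_i)$ is at most a constant divided by $\log\{1/f(\mathcal A_i)\}$. The expected number of bad vertices is therefore $o(d)$. Using also (3) and concentration of $|X|$, we can choose $b=o(d)$ so that

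$$
\mathcal E=\{x:|x|\le2\sqrt d\text{ and at most }b\text{ vertices are bad at }x\}
$$

has $f(\mathcal E)\to1$.

For $x\in\mathcal E$, obtain $x'$ by adding $M$, one coordinate at a time, at every vertex that is not bad at $x$. When coordinate $i$ moves, $g_i/\pi_i$ lies in $[1/2,3/2]$ both before and after the move. Consequently, outside a null set,

$$
g(x')\ge3^{-d}e^{W(x)-W(x')}g(x).
$$

Moreover $|W(x')-W(x+M\mathbf 1)|\le\kappa(2+M)\sqrt d\cdot M\sqrt b=o(d)$. So (9) gives $g(x')\ge e^{2d}g(x)$ for large $d$, and

$$
g(\mathcal E)\le e^{-2d}\sum_{z\in\{0,M\}^d}\int g(x+z)\,dx=2^de^{-2d}\le e^{-d}.
$$

(b) Suppose that $D(f\|g)=o(d)$ along a subsequence, with $g\in\mathcal M(G)$. If $S$ contains no edge, the conditional density of $x_S$ given $x_{S^c}$ under $g$ is $\prod_{i\in S}g_i$. The chain rule, superadditivity relative to a product, and convexity give

$$
D(f\|g)\ge\mathrm ED\Big\{f(x_S\mid X_{S^c})\,\Big\|\,\prod_{i\in S}g_i\Big\}\ge\sum_{i\in S}\mathrm ED(f_i\|g_i).
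$$

The vertices can be partitioned into $\Delta+1$ such sets. Pinsker's inequality and (10) now imply $\varepsilon(g)\to0$. Part (a) and (4) then give $D(f\|g)\ge\{1-o(1)\}d$, a contradiction. ■

### 4.3. The Stable Sparse Graphs

**Proposition 4.4.** *A sequence of graphs with $O(d)$ edges is stable if and only if it is hyperfinite. If it is not hyperfinite, then along a subsequence there are normal densities in a fixed class $\mathcal C(\kappa)$ with $H_G=o(d)$ and $D_G\ge cd$, for some $c>0$.*

The construction alters a graph Laplacian on its few small eigenvalues. It is related to the use of the bottom of the Laplacian spectrum to build "ghost" operators in coarse geometry (Roe & Willett, 2014).

*Proof.* For a hyperfinite sequence with $\Lambda_G=o(d)$, Proposition 4.2 gives $\limsup D_G/d\le19\kappa^4\delta+\eta$ for all $\delta,\eta>0$. This proves stability.

Suppose that the sequence is not hyperfinite. Then there are $\delta\in(0,1)$, a subsequence, and integers $k=k_n\to\infty$ such that deleting at most $\delta d$ vertices always leaves a component larger than $k$.

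*Step 1: A subgraph in which small sets expand.* Choose a constant $\Delta\ge1$ such that at most $\delta d/3$ vertices have degree above $\Delta$, and delete those vertices. While the remaining graph contains a set $A$ with $1\le|A|\le k$ and at most $\delta|A|/3$ outside neighbours, set $A$ aside and delete those neighbours. At most $\delta d/3$ vertices are deleted in this way.

Let $T$ be the final remainder and $t=|T|$. Deleting $T$ as well would leave only components of size at most $k$. Hence $t>\delta d/3$. In $G[T]$, every set $A$ of size at most $k$ has at least $\delta|A|/3$ outgoing edges.

*Step 2: Few small eigenvalues.* Let $L$ be the Laplacian of $G[T]$, so that $y^{\mathrm T}Ly=\sum_{\text{edges}}(y_i-y_j)^2$. Its spectrum lies in $[0,2\Delta]$. Suppose that $y$ has at most $k$ non-zero entries. As in the usual proof of Cheeger's inequality, integration over the level sets of $y_i^2$ and the Cauchy–Schwarz inequality give

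$$
\frac\delta3|y|^2\le\sum_{\text{edges}}|y_i^2-y_j^2|\le(y^{\mathrm T}Ly)^{1/2}(2\Delta|y|^2)^{1/2}.
$$

Thus $y^{\mathrm T}Ly\ge\gamma|y|^2$ with $\gamma=\delta^2/(18\Delta)$.

Choose integers $m\to\infty$ with $(\Delta+1)^m\le k$. Each column of $\{I-L/(2\Delta)\}^m$ has at most $k$ non-zero entries, so

$$
\operatorname{tr}\big[(L-\gamma I)\{I-L/(2\Delta)\}^{2m}\big]\ge0.
$$

Let $\nu$ be the number of eigenvalues of $L$ below $\gamma/2$. Comparing the negative and positive contributions to this trace gives

$$
\frac{\gamma\nu}2\Big(1-\frac\gamma{4\Delta}\Big)^{2m}\le2\Delta t\Big(1-\frac\gamma{2\Delta}\Big)^{2m}.
$$

Hence $\nu=o(t)$.

*Step 3: The density.* Put $\Omega_0=4L/\gamma-I$, and obtain $\Omega$ by raising to one every eigenvalue of $\Omega_0$ that is below one. Then $I\le\Omega\le\kappa I$ with $\kappa=8\Delta/\gamma$, and $\operatorname{tr}\{(\Omega-\Omega_0)^2\}\le4\nu$.

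Let $f_T$ be the $N(0,\Omega^{-1})$ density and let $W=x^{\mathrm T}\Omega_0x/2$. We check the conditions of Proposition 4.3 on $G[T]$. This graph has no isolated vertex, so the diagonal entries of $\Omega_0$ exceed one. Next, $\mathrm E|(\Omega-\Omega_0)X_T|^2\le4\nu$, which is (8). Finally $\Omega_0\mathbf 1=-\mathbf 1$, so for $|x|\le2\sqrt t$,

$$
W(x+6\mathbf 1)-W(x)\le12t-18t,
$$

which gives (9). Therefore $\liminf D_{G[T]}(f_T)/t>0$.

Extend $f_T$ to a density $f$ by adding independent standard normal coordinates. Since $\Omega_0$ vanishes on missing edges, $H_G(f)\le2\nu=o(d)$, and so $\Lambda_G(f)=o(d)$. For $g\in\mathcal M(G)$, almost every conditional $g(x_T\mid x_{T^c})$ lies in $\mathcal M(G[T])$. The chain rule then gives $D_G(f)\ge D_{G[T]}(f_T)$, and $t>\delta d/3$ completes the proof. ■

The sparsity assumption cannot be dropped, since complete graphs are stable but not hyperfinite.

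### 4.4. Exponentially Small Lack of Fit

On expanders, non-normal densities give a much stronger failure.

**Proposition 4.5.** *Suppose that the graphs have degrees at most $\Delta$, and that the second smallest eigenvalue of the Laplacian $L$ is at least a fixed $\gamma>0$. Put $\kappa=20\Delta/\gamma+13$. There are infinitely differentiable densities $f\in\mathcal C(\kappa)$ with the following properties.*

*(a) With probability at least $1-e^{-d/8}$, the entries $V_{ij}(X)$ are zero for all missing edges. Moreover $H_G(f)\le8e^{-d/8}$.*

*(b) $\liminf D_G(f)/d>0$.*

*(c) $\inf_{g\in\mathcal M(G)}\frac12\|f-g\|_1\to1$.*

*Proof.* Choose a smooth even function $\rho$ with $1_{[-6,6]}\le\rho''\le1_{[-7,7]}$, so that $|\rho'|\le7$. Choose a smooth function $\psi$ on $[0,\infty)$ with $0\le\psi''\le4$, with $\psi=0$ on $[0,\frac32\sqrt d]$, and with $\psi''=4$ on $[2\sqrt d,\infty)$. Define

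$$
W(x)=\frac5\gamma x^{\mathrm T}Lx-\frac{|x|^2}2+10\sum_i\rho(x_i),\qquad V(x)=W(x)+\psi(|x|)+\text{constant}.
$$

We first show that $f\in\mathcal C(\kappa)$. Let $\bar y$ be the mean of the entries of $y$. If $|S|\le d/2$, then $d\bar y^2\le2|S^c|\bar y^2\le4|y_{S^c}|^2+4|y-\bar y\mathbf 1|^2$. Hence

$$
|y|^2\le\frac5\gamma y^{\mathrm T}Ly+4|y_{S^c}|^2. \tag{11}
$$

If $|x|\le4\sqrt d$, the set $S=\{i:|x_i|>6\}$ has fewer than $d/2$ elements. Then (11) gives

$$
y^{\mathrm T}\nabla^2W(x)y\ge\frac{10}\gamma y^{\mathrm T}Ly+10|y_{S^c}|^2-|y|^2\ge|y|^2 .
$$

The Hessian of $\psi(|x|)$ has eigenvalues $\psi''(|x|)$ and $\psi'(|x|)/|x|$. These always lie in $[0,4]$, and they are at least 2 when $|x|\ge4\sqrt d$. Since $-I\le\nabla^2W\le(20\Delta/\gamma+9)I$ everywhere, we obtain $I\le\nabla^2V\le\kappa I$. The mode is zero by symmetry.

Taking $S$ in (11) to be the support of $y$ shows one further property. At every point, $W$ is 1-strongly convex in any set of at most $d/2$ coordinates.

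(a) By (3) and concentration, for $u\ge0$,

$$
\mathrm P(|X|>\tfrac32\sqrt d+u)\le e^{-d/8}e^{-u^2/2}. \tag{12}
$$

For a missing edge, $V_{ij}=\{\psi''(|x|)-\psi'(|x|)/|x|\}x_ix_j/|x|^2$. These entries vanish when $|x|\le\frac32\sqrt d$, and their squares sum over $i<j$ to at most 8. This proves (a).

(b) By (12),

$$
\mathrm E|\nabla V-\nabla W|^2\le16\,\mathrm E(|X|-\tfrac32\sqrt d)_+^2\le32e^{-d/8}. \tag{13}
$$

For $|x|\le2\sqrt d$ we have $W(x+M\mathbf 1)-W(x)\le72Md-M^2d/2$. So (9) holds with $M=150$, and Proposition 4.3(b) applies.

(c) Take any sequence $g\in\mathcal M(G)$. On passing to subsequences, either $\varepsilon(g)\to0$ or $\varepsilon(g)$ is bounded away from zero. Proposition 4.3(a) settles the first case.

In the second case, colour the vertices with a bounded number of colours so that vertices of the same colour are at distance at least five. For some fixed $c>0$, one colour class $S$ satisfies $\sum_{i\in S}\mathrm E_f\varphi_i\ge cd$.

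Put $B=\bigcup_{i\in S}N[i]$. Let $f^\circ$ have marginal $f_{B^c}$ on $B^c$ and conditional density proportional to $e^{-W}$ on $B$. Under $f^\circ$ and given $x_{B^c}$, the blocks $N[i]$ are independent. For large $d$ each is 1-strongly log-concave. By (1) and (13), $D(f\|f^\circ)\to0$. In particular, $\sum_{i\in S}\mathrm E_{f^\circ}\varphi_i\ge cd-o(d)$.

We next bound the variance of $\sum_{i\in S}\varphi_i$ under $f^\circ$. Since $0\le\varphi_i\le2$, its conditional variance given $x_{B^c}$ is at most $d$. The conditional mean of $\varphi_i$ depends only on the coordinates at distance two from $i$. Changing these by a vector $v$ changes the score of the block by at most $\kappa|v|$. By (1) and Pinsker's inequality, the conditional mean is therefore $\kappa$-Lipschitz.

These coordinate sets are disjoint for different $i\in S$. So the sum of the conditional means is $\kappa\sqrt d$-Lipschitz, and (2) for $f_{B^c}$ bounds its variance by $\kappa^2d$. Chebyshev's inequality now gives $\sum_{i\in S}\varphi_i\ge cd/2$ with $f^\circ$-probability tending to one. On this event, $\sum_{i\in S}\varphi_i^2\ge c^2d/4$.

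Given $x_{S^c}$, the conditional densities under $f^\circ$ and $g$ are $\prod_{i\in S}\pi_i$ and $\prod_{i\in S}g_i$. Also $\int\sqrt{\pi_ig_i}\,dx_i\le(1-\varphi_i^2/4)^{1/2}$. The Cauchy–Schwarz inequality gives

$$
\Big(\int\sqrt{f^\circ g}\Big)^2\le\mathrm E_{f^\circ}\exp\Big(-\frac14\sum_{i\in S}\varphi_i^2\Big)\to0 .
$$

Thus $\|f^\circ-g\|_1\to2$. Since $\|f-f^\circ\|_1\to0$, this proves (c). ■

For these densities, Proposition 2.1(d) shows that every conditional independence asserted by $G$ holds to within $4e^{-d/8}$ in mutual information. Proposition 3.1 shows that every decomposable graph containing $G$ fits to within $8e^{-d/8}$. Nevertheless, no density that factorizes over $G$ is close to $f$. Moussouris (1974) showed that the Markov property need not imply factorization when the distribution has zeros. Proposition 4.5 gives an approximate form of this failure among positive, well-conditioned densities.

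**Remark 4.1.** *Normal densities cannot behave in this way. Suppose that the precision matrix is at least $I$ and $H_G\le1/8$. Setting its entries on missing edges to zero leaves a matrix that is at least $I/2$. Inequality (1) then gives $D_G\le2H_G$ for every graph.*

## 5. DISCUSSION

The Markov terms in the information decomposition detect exact fit for every graph, but the meaning of a small value depends on the graph. For decomposable graphs it bounds the total loss, with no dependence on dimension. Among sparse graphs it controls the loss per coordinate exactly in the hyperfinite case.

Proposition 4.5 also bears on procedures that fit scores. With probability tending to one, a sample of size $o(e^{d/8})$ from that density lies entirely in the region where its score equals $-\nabla W$. At every sample point, the true score and observed information then agree with a potential that respects the graph, although the graphical model is badly wrong.

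Several questions remain open. We do not know whether the factor of two in Proposition 3.1 can be removed. The constant in Proposition 4.2 comes from compactness, and we have not proved a bound of the form $D_G\le C\Lambda_G$ for lattices or even for the four-cycle. Finally, we have not addressed the estimation of $\Lambda_G$ and $H_G$ from data.
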